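\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bfX}{{\bf X}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\what}{\widehat}
\newcommand{\Mb}{M_{\rm bm}}

\begin{document}

\title{A Short Proof of Bayesian Bandwidth Selection Consistency for High-dimensional Banded Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Lin showed that the posterior for the bandwidth of a Gaussian precision matrix concentrates at the true value, even when the entries in the band of the Cholesky factor are only of order $n^{-1/2}$.
We give a short proof of their theorem, with the same constants and the same class of priors.
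Its only probabilistic estimate is the Chernoff bound for a central chi-square variable.
The proof weakens the growth condition on the dimension and yields rates for the one- and two-sample Bayes factors.
It also shows that the power adjustment in the prior, which was conjectured to be essential, can be dropped.
The original argument takes every entry in the band to be nonzero. We relax this convention, and show by an example that it cannot simply be omitted.
\end{abstract}

Key words: Banded precision matrix; Selection consistency; Cholesky factor; Chi-square concentration.

\section{Introduction}

When variables are ordered, banding is a standard way to make a large precision matrix estimable \citep{bickel2008,banerjee2014,leelee2021}.
The bandwidth is the number of predecessors on which each variable depends directly, and it has to be learned from the data.
\cite{an2014} did so by a sequence of frequentist tests.
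\cite{leelin2020} placed a prior on the Cholesky factor and proved that the posterior probability of the true bandwidth tends to one.
Their beta-min condition has no $\log p$ factor, in contrast to the conditions used for arbitrary sparsity patterns \citep{leeleelin2019} and for row-specific bandwidths \citep{leelin2023}.

The proof in \cite{leelin2020} is the only one we know of, and it handles the two kinds of error by different methods.
Overestimation is controlled by negative moments of beta variables and bounds on ratios of gamma functions.
Underestimation requires bounds on the extreme singular values of Gaussian matrices, central and noncentral chi-square tail bounds \citep{shin2018}, and an eigenvalue lemma for projected designs \citep{arias2014}.
These are combined with a conditional moment generating function in which the exponent has a random denominator.

This paper replaces those steps by one event, on which certain central chi-square variables are close to their means.
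Two observations make this possible.
First, the noise picked up between a candidate band and the true band, summed over all rows, is exactly central chi-square, whether the candidate is too wide or too narrow.
It has at least of order $p$ degrees of freedom, so a union bound over the candidates costs no $\log p$ factor.
Second, the squared length of the signal missed by a narrow band is itself a multiple of a central chi-square variable, so sample eigenvalues are never needed.
The rest is deterministic and uses only
\begin{equation}\label{elem}
\frac{x}{1+x}\le \log(1+x)\le x \quad (x\ge0), \qquad \|u+v\|^2\ge \tfrac12\|u\|^2-\|v\|^2 .
\end{equation}

The ingredients have precedents.
The reduction to posterior odds and the row-by-row conditioning are as in \cite{leelin2020}.
Exact chi-square laws for projections under a Gaussian design were used by \cite{wainwright2009} and \cite{verzelen2010a}, and \cite{verzelen2010b} carried Gaussian-design model selection over to Cholesky factors.
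Bounding posterior odds deterministically on a good event is the approach of \cite{yang2016} and \cite{zhou2023}.
\cite{yanagihara2015} showed in multivariate regression that a constant penalty per parameter can be consistent when the number of responses grows.
Our contribution is a combination of these ideas that proves the theorem directly.

Section \ref{sec:prelim} sets out the model and the conditions, Section \ref{sec:main} states the results, and Section \ref{sec:disc} comments on their scope.
Appendix 1 contains the proofs, and Appendix 2 the example on zeros inside the band.
Numbered items of \cite{leelin2020} refer to the arXiv version.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The symbols $\wedge$ and $\vee$ stand for minimum and maximum, and $\|\cdot\|$ is the Euclidean norm.
The relation $\lesssim$ is an inequality up to a factor that does not depend on $n$.
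Unless stated otherwise, $j$ ranges over $2,\ldots,p$ and $k$ over $0,\ldots,R_n$, where $R_n$ is the largest bandwidth allowed by the prior.

\subsection{Gaussian Models}

The rows of the $n\times p$ data matrix $\bfX_n$ are independent $N_p(0,\Sigma_{0n})$ vectors, and $\bbP_0$ and $\bbE_0$ refer to this law.
The precision matrix has the modified Cholesky decomposition
\[
\Omega_{0n}=\Sigma_{0n}^{-1}=(I_p-A_{0n})^TD_{0n}^{-1}(I_p-A_{0n}),
\]
with $A_{0n}=(a_{0,jl})$ strictly lower triangular and $D_{0n}={\rm diag}(d_{0j})$.
The true bandwidth $k_0$ is the least $k\ge 0$ such that $a_{0,jl}=0$ whenever $j-l>k$. It may depend on $n$.
Let $a_{0j}\in\bbR^p$ be the $j$th row of $A_{0n}$ and $\tilde X_j$ the $j$th column of $\bfX_n$. The decomposition says that
\begin{equation}\label{reg}
d_{0j}^{-1/2}\tilde X_j=\mu_j+z_j,\qquad \mu_j=d_{0j}^{-1/2}\bfX_na_{0j},
\end{equation}
where $z_j\sim N_n(0,I_n)$ is independent of $\tilde X_1,\ldots,\tilde X_{j-1}$.

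Put $k_j=k\wedge(j-1)$ and $k_{0j}=k_0\wedge(j-1)$.
Let $\bfX_{j(k)}$ consist of the $k_j$ columns immediately before $\tilde X_j$, and let $P_{jk}$ be the orthogonal projection onto their span. It has rank $k_j$ almost surely when $k\le n$.
Regressing $\tilde X_j$ on $\bfX_{j(k)}$ gives the least squares coefficients $\what a_j^{(k)}$ and the residual variance $\what d_j^{(k)}=\|(I_n-P_{jk})\tilde X_j\|^2/n$.

\subsection{Prior Distribution}

Fix constants $\gamma>0$ and $0\le\tau<1$.
The prior of \cite{leelin2020} draws $k$ from a distribution $\pi(k)$ on $\{0,\ldots,R_n\}$.
Given $k$, the rows are independent, with in-band coefficients and variances following
\[
a_j^{(k)}\mid d_j,k\sim N_{k_j}\Big(\what a_j^{(k)},\,\frac{d_j}{\gamma}\big(\bfX_{j(k)}^T\bfX_{j(k)}\big)^{-1}\Big),\qquad \pi(d_j)\propto d_j^{\tau n/2-1}.
\]
A normal integral followed by an inverse-gamma integral gives
\[
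\pi(k\mid\bfX_n)\propto\pi(k)\prod_{j}(1+\gamma^{-1})^{-k_j/2}\big(\what d_j^{(k)}\big)^{-(1-\tau)n/2}.
\]
Define
\[
\Delta_k=\sum_j|k_j-k_{0j}|=|k-k_0|\Big(p-\frac{k+k_0+1}{2}\Big),\qquad
\Lambda_k=n\sum_j\log\frac{\what d_j^{(k_0)}}{\what d_j^{(k)}}.
\]
Thus $\Delta_k$ counts the positions in which the two bands differ, and $\Lambda_k$ is twice the maximized log-likelihood ratio.
The posterior odds are
\begin{equation}\label{odds}
r_k:=\frac{\pi(k\mid\bfX_n)}{\pi(k_0\mid\bfX_n)}
=\frac{\pi(k)}{\pi(k_0)}\,(1+\gamma^{-1})^{{\rm sign}(k_0-k)\Delta_k/2}\;e^{(1-\tau)\Lambda_k/2}.
\end{equation}

\subsection{Assumptions}\label{subsec:assump}

These are the four conditions of \cite{leelin2020}.

\medskip\noindent
{\bf (A1)} As $n\to\infty$, also $p\to\infty$. The eigenvalues of $\Omega_{0n}$ lie in $[\epsilon_{0n},\zeta_{0n}]$, where $0<\epsilon_{0n}\le1\le\zeta_{0n}$ and $\zeta_{0n}\log p/\epsilon_{0n}=o(n)$.

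\medskip\noindent
{\bf (A2)} We have $0<\tau\le0.4$, and for a constant $\Mb>0$ every nonzero $a_{0,jl}$ satisfies
\[
a_{0,jl}^2\ge\frac{10\Mb}{\tau(1-\tau)\,n}\,\frac{\zeta_{0n}}{\epsilon_{0n}}.
\]

\noindent
{\bf (A3)} For constants $\epsilon_1,\epsilon_2\in(0,1)$ and all large $n$,
\[
k_0\le R_n\le \frac{n\tau\epsilon_1}{1+\epsilon_1}\wedge(1-\epsilon_2)p .
\]

\noindent
{\bf (A4)} With $C_{\gamma,\tau}=\{(1+\gamma^{-1})\tau/(1+\epsilon_1)\}^{1/2}$ and $C_{\gamma,\Mb}=2(1+\gamma^{-1})^{1/2}e^{-\Mb}$,
\[
S_n:=\sum_{k>k_0}\frac{\pi(k)}{\pi(k_0)}C_{\gamma,\tau}^{-\Delta_k}+\sum_{k<k_0}\frac{\pi(k)}{\pi(k_0)}C_{\gamma,\Mb}^{\Delta_k}=o(1).
\]

One convention has to be made explicit.
Let $s_k$ be the number of nonzero $a_{0,jl}$ with $j-l>k$.
\cite{leelin2020} treat all entries in the true band as nonzero, so that $s_k=\Delta_k$ for $k<k_0$.
This is not written in (A1)--(A4), but it is the source of the factor $k_{0j}-k_j$ in their lower bound for the noncentrality parameter $\what\lambda_{jk}$.
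Appendix 2 shows that the theorem is false if arbitrary zeros are allowed in the band.
We need only the following weaker form of the convention.

\medskip\noindent
{\bf (B)} For every $k<k_0$, $s_k\ge\Delta_k/3$.

\section{Main Results}\label{sec:main}

\subsection{Bandwidth Selection Consistency}

A band without zeros satisfies (B), so the next statement contains Theorem 3.1 of \cite{leelin2020}. Put
\[
\delta_n=4p^2e^{-n/2560}+2p\,e^{-(p-R_n)/2048}.
\]

\begin{theorem}\label{thm}
Under (A1)--(A4) and (B), for all large $n$,
\[
\bbE_0\big[\pi(k\ne k_0\mid\bfX_n)\big]\le S_n+\delta_n=o(1).
\]
The same holds if the requirement $\zeta_{0n}\log p/\epsilon_{0n}=o(n)$ in (A1) is relaxed to $\log p=o(n)$.
\end{theorem}

The theorem follows by inserting into \eqref{odds} a finite-sample bound that does not involve the prior.

\begin{lemma}\label{lem}
Let $k_0\le R_n\le n/5$ and $R_n<p$, and let the eigenvalues of $\Omega_{0n}$ lie in $[\epsilon_{0n},\zeta_{0n}]$.
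Suppose that, for some $b>0$, every nonzero $a_{0,jl}$ satisfies $a_{0,jl}^2\ge b\,\zeta_{0n}/(n\epsilon_{0n})$.
Then, with probability at least $1-\delta_n$,
\[
\Lambda_k\le\tfrac32\Delta_k\quad\text{for all }k>k_0,\qquad
\Lambda_k\le\Delta_k-\tfrac14b\,s_k\quad\text{for all }k<k_0 .
\]
\end{lemma}

In their Section 2.3, \cite{leelin2020} conjectured that with constant $\gamma$ the adjustment $\tau>0$ is essential for proving consistency.
For $\tau=0$ they proposed taking $\gamma$ polynomially small in $p$, at the cost of a factor $\log p$ in (A2).
Lemma \ref{lem} shows that neither change is needed.

\begin{corollary}\label{cor:zero}
Take $\tau=0$, so that $\pi(d_j)\propto d_j^{-1}$, and let $\pi(k)$ be uniform.
Assume (A1) and $k_0\le R_n\le (n/5)\wedge(1-\epsilon_2)p$ for a constant $\epsilon_2\in(0,1)$.
Suppose that every entry in the true band satisfies $a_{0,jl}^2\ge b\,\zeta_{0n}/(n\epsilon_{0n})$, for a constant $b$ with
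\[
3/2<\log(1+\gamma^{-1})<b/4-1 .
\]
Then $\bbE_0[\pi(k\ne k_0\mid\bfX_n)]=o(1)$. For example, one may take $\gamma=1/4$ and $b=11$.
\end{corollary}

\subsection{Consistency of One-Sample Bandwidth Test}

In this subsection and the next, $\pi(k)$ is uniform and
\begin{equation}\label{q}
q:=C_{\gamma,\tau}^{-1}\vee C_{\gamma,\Mb}<1 ,
\end{equation}
as in Theorems 3.2 and 3.3 of \cite{leelin2020}.
Let $0\le k^\star<R_n$. The Bayes factor for $H_1:k>k^\star$ against $H_0:k\le k^\star$, with a uniform prior on the bandwidths in each hypothesis, is
\[
B_{10}=\frac{(R_n-k^\star)^{-1}\sum_{k>k^\star}r_k}{(k^\star+1)^{-1}\sum_{k\le k^\star}r_k}.
\]

\begin{corollary}\label{cor:one}
Under (A1)--(A3), (B) and \eqref{q}, with probability tending to one,
\[
B_{10}\le(k^\star+1)\,C_{\gamma,\tau}^{-\Delta_{k^\star+1}}\ \text{ if }k_0\le k^\star,\qquad
B_{10}^{-1}\le(R_n-k^\star)\,C_{\gamma,\Mb}^{\Delta_{k^\star}}\ \text{ if }k_0>k^\star .
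\]
\end{corollary}

Both bounds are at most $p\,q^{\epsilon_2p}$, which tends to zero.
They imply the rates in Theorem 3.2 of \cite{leelin2020}, where the factor $k^\star$ should be read as $k^\star+1$.

\subsection{Consistency of Two-Sample Bandwidth Test}

Now take two independent $p$-variate samples with true bandwidths $k_{01},k_{02}$ and posterior odds $r_k,r_k'$, and a common $R_n\ge1$.
With uniform priors on the equal pairs and on the unequal pairs of bandwidths, the Bayes factor against equality is
\[
B_{10}=\frac1{R_n}\,\frac{\sum_{k\ne l}r_kr_l'}{\sum_kr_kr_k'}.
\]

\begin{corollary}\label{cor:two}
Suppose that both samples satisfy (A1)--(A3) and (B), and that \eqref{q} holds. Let $k_{\min}=k_{01}\wedge k_{02}$. With probability tending to one,
\[
B_{10}\lesssim R_n^{-1}q^{\,p-k_{\min}}\ \text{ if }k_{01}=k_{02},\qquad
B_{10}^{-1}\lesssim R_n\,q^{\,p-k_{\min}}\ \text{ if }k_{01}\ne k_{02}.
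\]
\end{corollary}

These bounds also tend to zero, and they imply the rates in Theorem 3.3 of \cite{leelin2020}.

\section{Discussion}\label{sec:disc}

For $k>k_0$ the original proof works with the expectation of $e^{(1-\tau)\Lambda_k/2}$, which is infinite at $\tau=0$.
This explains why the power adjustment appeared necessary.
A posterior probability is at most one, however, so it is enough to control $\Lambda_k$ outside an event of small probability.

We have not optimized the numerical constants, including the fraction $1/3$ in (B).
The argument relies on exact Gaussian distribution theory, and we make no claim for other distributions.

\appendix

\section*{Appendix 1: Proofs}

The one estimate that we quote is the Chernoff bound \citep[Example 2.11]{wainwright2019}
\begin{equation}\label{chernoff}
\bbP\big(|\chi_\nu^2-\nu|>t\nu\big)\le2e^{-\nu t^2/8},\qquad 0<t<1 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem}]
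The bands are nested, so $Q_{jk}=P_{j,k\vee k_0}-P_{j,k\wedge k_0}$ is an orthogonal projection of rank $|k_j-k_{0j}|$.
Given the first $j-1$ columns, $P_{jk}$ and $Q_{jk}$ are fixed, and $z_j$ in \eqref{reg} is standard normal. Hence
\[
U_{jk}:=\|(I_n-P_{jk})z_j\|^2\sim\chi^2_{n-k_j},\qquad
W_k:=\sum_j\|Q_{jk}z_j\|^2\sim\chi^2_{\Delta_k}.
\]
Indeed, the $j$th summand of $W_k$ is a function of the first $j$ columns, and its law given the first $j-1$ columns is $\chi^2_{|k_j-k_{0j}|}$. The summands are therefore independent.

Given $\bfX_{j(k)}$, the vector $\mu_j$ is normal, with mean in the span of $\bfX_{j(k)}$ and covariance $\theta_{jk}I_n$. Here
\[
\theta_{jk}=d_{0j}^{-1}\min_\beta\,(a_{0j}-\beta)^T\Sigma_{0n}(a_{0j}-\beta),
\]
the minimum being over $\beta\in\bbR^p$ supported on $\{j-k_j,\ldots,j-1\}$. Hence
\[
V_{jk}:=\|(I_n-P_{jk})\mu_j\|^2\sim\theta_{jk}\,\chi^2_{n-k_j}.
\]

Let $E$ be the event that every $U_{jk}$, $V_{jk}$ and $W_k$ lies between $15/16$ and $17/16$ times its mean.
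There are at most $2p^2$ variables of the first two kinds, each with $n-k_j\ge4n/5$.
There are at most $p$ nonzero variables of the third kind, each with $\Delta_k\ge p-R_n$.
By \eqref{chernoff}, $\bbP_0(E^c)\le\delta_n$. From now on we work on $E$, where
\[
\tfrac34n\le U_{jk}\le\tfrac{17}{16}n,\qquad V_{jk}\ge\tfrac34n\theta_{jk},\qquad W_k\le\tfrac{17}{16}\Delta_k .
\]

\emph{Case $k>k_0$.}
Both $P_{jk}$ and $P_{jk_0}$ fix $\mu_j$, so
\[
\Lambda_k=n\sum_j\log\Big(1+\frac{\|Q_{jk}z_j\|^2}{U_{jk}}\Big)\le\tfrac43W_k\le\tfrac32\Delta_k .
\]

\emph{Case $k<k_0$.}
Since $P_{jk_0}$ fixes $\mu_j$, we have $\|Q_{jk}\mu_j\|^2=V_{jk}$ and
\begin{equation}\label{under}
-\Lambda_k=n\sum_j\log\Big(1+\frac{\|Q_{jk}(\mu_j+z_j)\|^2}{U_{jk_0}}\Big).
\end{equation}
The eigenvalues of $\Sigma_{0n}$ lie in $[\zeta_{0n}^{-1},\epsilon_{0n}^{-1}]$, and its $j$th diagonal entry is $d_{0j}+a_{0j}^T\Sigma_{0n}a_{0j}$. It follows that
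\[
d_{0j}\le\frac1{\epsilon_{0n}},\qquad \|a_{0j}\|^2\le\frac{\zeta_{0n}}{\epsilon_{0n}},\qquad
\theta_{jk}\ge\frac1{d_{0j}\zeta_{0n}}\sum_{l<j-k}a_{0,jl}^2 .
\]
If $s_{jk}$ is the number of nonzero terms in the last sum, then $\sum_js_{jk}=s_k$ and
\begin{equation}\label{signal}
\frac{b\,s_{jk}}n\le\frac{\epsilon_{0n}}{\zeta_{0n}}\sum_{l<j-k}a_{0,jl}^2\le\theta_{jk}\wedge1 .
\end{equation}
Thus $V_{jk}\ge\frac34b\,s_{jk}$, and the last inequality in \eqref{elem} gives
\[
\|Q_{jk}(\mu_j+z_j)\|^2\ge y_j:=\big(\tfrac38b\,s_{jk}-\|Q_{jk}z_j\|^2\big)\vee0 .
\]
By \eqref{signal} we also have $y_j\le\frac38n$, so $U_{jk_0}+y_j\le\frac32n$. Now \eqref{under} and \eqref{elem} yield
\[
-\Lambda_k\ge\sum_j\frac{n\,y_j}{U_{jk_0}+y_j}\ge\tfrac23\sum_jy_j\ge\tfrac14b\,s_k-\tfrac23W_k\ge\tfrac14b\,s_k-\Delta_k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
For large $n$, (A3) gives $R_n\le n/5$ and $p-R_n\ge\epsilon_2p$. As $p\to\infty$ and $\log p=o(n)$, we have $\delta_n\to0$.
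Apply Lemma \ref{lem} with $b=10\Mb/\{\tau(1-\tau)\}$.

The function $\tau e^{3(1-\tau)/2}$ increases on $(0,0.4]$, and $0.4e^{0.9}<1$. So for $k>k_0$ the lemma gives
\[
e^{(1-\tau)\Lambda_k/2}\le\tau^{-\Delta_k/2}.
\]
Also $(1-\tau)b/8\ge3\Mb$. So for $k<k_0$ the lemma and (B) give
\[
e^{(1-\tau)\Lambda_k/2}\le e^{\Delta_k/2-3\Mb s_k}\le\big(2e^{-\Mb}\big)^{\Delta_k}.
\]
By \eqref{odds}, on the event $E$,
\begin{equation}\label{pathwise}
r_k\le\frac{\pi(k)}{\pi(k_0)}C_{\gamma,\tau}^{-\Delta_k}\quad(k>k_0),\qquad
r_k\le\frac{\pi(k)}{\pi(k_0)}C_{\gamma,\Mb}^{\Delta_k}\quad(k<k_0).
\end{equation}
Hence $\pi(k\ne k_0\mid\bfX_n)$ is at most $\sum_{k\ne k_0}r_k\le S_n$ on $E$, and at most one on $E^c$. Take expectations and use (A4).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zero}]
Here $s_k=\Delta_k$ for $k<k_0$.
By Lemma \ref{lem} and \eqref{odds}, there is a constant $c>0$ such that $r_k\le e^{-c\Delta_k}$ on $E$ for every $k\ne k_0$.
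The expected posterior error is therefore at most $pe^{-c\epsilon_2p}+\delta_n=o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
The bounds \eqref{pathwise} did not use (A4).
Of the two sums in $B_{10}$, the one containing $r_{k_0}=1$ is at least one.
Apply \eqref{pathwise} to each term of the other, and note that $\Delta_k$ increases as $k$ moves away from $k_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
We may assume that $k_{01}\le k_{02}$ and that \eqref{pathwise} holds for both samples.
The $i$th subdiagonal has $p-i$ entries, so $\Delta_k\ge p-k_0-2+|k-k_0|$ for $k\ne k_0$.
Summing a geometric series gives $\sum_{k\ne k_{01}}r_k\lesssim q^{\,p-k_{01}}$, and similarly for the second sample.

If $k_{01}=k_{02}$, then $\sum_kr_kr_k'\ge1$ and
\[
\sum_{k\ne l}r_kr_l'\le\Big(\sum_kr_k\Big)\Big(\sum_lr_l'\Big)-1\lesssim q^{\,p-k_{01}}.
\]
If $k_{01}<k_{02}$, then $\sum_{k\ne l}r_kr_l'\ge1$. Moreover $r_k'\le1$ for all $k$, and $r'_{k_{01}}\le q^{\,p-k_{01}-1}$. Hence
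\[
\sum_kr_kr_k'\le r'_{k_{01}}+\sum_{k\ne k_{01}}r_k\lesssim q^{\,p-k_{01}}.\qedhere
\]
\end{proof}

\section*{Appendix 2: Zeros inside the band}

This example is not used in the proofs above.
It shows that (A1)--(A4) do not imply consistency if the convention of Section \ref{subsec:assump} is dropped altogether, even when every row $j>k_0$ has bandwidth exactly $k_0$.

Take $p=n$, $\tau=0.4$, $1+\gamma^{-1}=e^8$, $\Mb=5$, $k_0=R_n=2000$ and a uniform $\pi(k)$.
Put $b=10\Mb/\{\tau(1-\tau)\}=625/3$.
For large $n$, let $D_{0n}=I_p$, let $a_{0,j,j-k_0}=(4b/n)^{1/2}$ for $j>k_0$, and let all other entries of $A_{0n}$ vanish.
The operator norm of $A_{0n}$ tends to zero, so (A1) and (A2) hold with $\epsilon_{0n}=1/2$ and $\zeta_{0n}=2$.
Condition (A3) is immediate. Condition (A4) holds because its first sum is empty and $C_{\gamma,\Mb}=2/e<1$.

Compare $k=0$ with $k_0$ on the event $E$.
Since $\theta_{j0}=a_{0j}^T\Sigma_{0n}a_{0j}\le8b/n$, identity \eqref{under} gives
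\[
-\Lambda_0\le\tfrac43\sum_j\|Q_{j0}(\mu_j+z_j)\|^2\le\tfrac83\Big(\sum_jV_{j0}+W_0\Big)\le3(8bp+\Delta_0)\le6\Delta_0
\]
for large $n$, because $\Delta_0/p\to2000>8b$.
By \eqref{odds}, $r_0\ge e^{4\Delta_0-1.8\Delta_0}\to\infty$.
Therefore $\pi(k_0\mid\bfX_n)\le1/r_0$ tends to zero in probability.

\end{document}
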